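\documentclass{article}
\usepackage{amsmath,amssymb,latexsym,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]
{\noindent{\textbf{#1:}~}}
{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\hash}{\mathrm{hash}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{\bf Exact Control of Almost All Large $f(m)$-Approval Elections Is Hard under Subexponential LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computational hardness has long been proposed as a defense against the misuse of elections. The usual objection is that NP-hardness says nothing about typical elections. We study typical instances of control by deleting voters in $f(m)$-approval elections with $m$ candidates. Here $m^a\le f(m)\le m^{1-a}$ for a constant $a>0$, and the number of voters is polynomial in $m$ and at least $m^{120}$. The votes are independent and uniformly random, with no weights or prices.

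We prove that, with probability $1-o(1)$, the least number of deletions that makes a given candidate a winner equals the value of a fractional edge cover, rounded up. This number is therefore almost always easy to compute. In contrast, if learning with errors (LWE) is subexponentially hard with some exponent above $1/3$, then every polynomial-time algorithm finds a smallest set of voters to delete only with probability $o(1)$. It cannot even certify that a set of this size exists. The hardness concerns exact control, since coming within $m$ deletions of the optimum is easy. For fixed $k$ and sufficiently many voters, exact control of random $k$-approval elections is also easy.
\end{abstract}

\section{\uppercase{Introduction}}

An election system turns the preferences of a group of voters into a set of winners. The chair of an election may try to change that set by deciding who takes part. Bartholdi, Tovey, and Trick~\cite{BTT92} called this control, and suggested that a system can be protected by making the chair's problem computationally hard.

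Lin~\cite{Lin} studied this defense for $f(m)$-approval, in which each voter gives one point to her $f(m)$ favorites among $m$ candidates. He related control to edge covers, and showed that control by deleting voters is in P for $2$-approval and NP-complete for $k$-approval with fixed $k\ge3$. The worst-case picture was later completed for all pure scoring rules~\cite{HHS14,HS16}. Lin closed by pointing out that such results ignore the distribution of the votes, and asked what happens when it is taken into account.

Work on that question has mostly pointed toward easiness. Manipulation is often easy for broad classes of systems and distributions~\cite{CS06,PR07,FKN,XC08,Walsh}, and experiments have found many random instances of NP-hard control problems to be solvable~\cite{EFRS}. The standard test is \emph{impartial culture}, in which all votes are independent and uniformly random. A hardness proof has little freedom in this model. It cannot choose the scores, favor a candidate, or add buffer voters.

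We show that $f(m)$-approval passes this test, under a lattice assumption, when $f(m)$ grows polynomially and the electorate is large. To illustrate the problem, consider a $2$-approval election with ballots $\{c_1,c_2\}$, $\{c_2,c_3\}$, $\{c_1,c_3\}$, and $\{p,d\}$. To make $p$ a winner, the chair must remove one approval from each $c_i$. If ballots could be divided, she would delete half of each of the first three, for a total of $3/2$. As they cannot, she deletes two. Our first theorem says that in almost all of the elections we consider, rounding up in this way gives the exact answer. Our second says that the chair almost never manages to find the voters in question.

The reason is that an optimal deletion has less than one ballot's worth of approvals to spare. It must therefore bring very many rivals to an exact tie with $p$. An approval of one of these rivals is rare, and the approvals that a ballot gives them carry enough information to hold a learning with errors sample of dimension nearly $(\ln m)^3$. From such samples we build elections that look uniformly random, but in which every deletion wastes almost a full ballot.

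Hemaspaandra, Hemaspaandra, and Menton~\cite{HHM} separated search from decision for specially constructed election systems, in the worst case and under a complexity assumption. We obtain a separation for a standard scoring rule on almost all inputs. The closest hardness results that we know of are those of Vafa and Vaikuntanathan~\cite{VV} for random perceptrons and number partitioning, which rest on a similar tradeoff for lattice problems. In their problems the required precision is a parameter. In ours it has to be derived from optimality, and the relevant candidates and their demands depend on the votes themselves.

Several of our tools are borrowed. Repairing a rounded linear program with columns of small reduced cost goes back to Dyer and Frieze~\cite{DF} (see also~\cite{BDM}). We combine this with absorption~\cite{RRS} and with the prefix rounding used for bin packing~\cite{KK,EPR,Rot}. Making a sparse vector carry a dense sample by choosing a random preimage appears in~\cite{BBTV}, and our counting argument is in the style of lossy functions~\cite{PW}.

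\section{Table of Results}

We call the parameters \emph{admissible} if, for a constant $a>0$, the number $k=f(m)$ of approvals and the number $n=n(m)$ of voters satisfy
\[
m^a\le k\le m^{1-a},\qquad m^{120}\le n\le \mathrm{poly}(m).
\]
Let $\OPT$ be the least number of deletions that makes a fixed candidate $p$ a winner. Let $Q$ be the corresponding number when ballots may be deleted fractionally. All probabilities refer to impartial culture, and all limits are as $m\to\infty$.

\begin{theorem}\label{thm:value}
For admissible parameters, with probability $1-o(1)$,
\[
\OPT=\lceil Q\rceil=(1+o(1))\sqrt{2nm\ln k\,/\,k}.
\]
Moreover, $Q \bmod 1$ converges in distribution to the uniform distribution on $[0,1)$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Suppose that the parameters are admissible and that the subexponential LWE assumption (Assumption~\ref{as:lwe}) holds. Then every polynomial-size family of circuits finds an optimal set of voters to delete with probability $o(1)$. More generally, if such a family $\mathcal A$ satisfies $\mathcal A(E)\ge\OPT(E)$ for every election $E$, then $\Pr[\mathcal A(E)=\OPT(E)]=o(1)$.
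\end{theorem}

\begin{theorem}\label{thm:fixed}
For fixed $k$ and $n\ge m^{2k+120}$, a polynomial-time algorithm finds an optimal set of voters to delete with probability $1-o(1)$.
\end{theorem}

Circuits include randomized polynomial-time algorithms, since the best random bits can be fixed. The table shows new results in bold. The first row is from~\cite{Lin}, and the star marks the use of Assumption~\ref{as:lwe}.

\medskip
\noindent\begin{tabular}{l||c|c|c|}
 & $k\le2$ & fixed $k\ge3$, $n\ge m^{2k+120}$ & admissible $k,n$\\
\hline\hline
Worst case & P & NPC & \\
\hline
Computing $\OPT$, almost all elections & P & \textbf{P} & \textbf{P}\\
\hline
Finding the voters, almost all elections & P & \textbf{P} & \textbf{hard}$^*$\\
\hline
\end{tabular}

\medskip
\noindent The NPC entry refers to the problem with an unrestricted number of voters.

\section{\uppercase{Preliminaries}}

\subsection{Elections and Control}

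An election $E=(C,V)$ has $m$ candidates and $n$ voters. Each voter $v$ ranks the candidates. Her \emph{ballot} $x_v$ is the set of her $k$ favorites, which we identify with its indicator vector. The score of a candidate is the number of ballots that contain it, and the candidates with the highest score win. Under impartial culture the ballots are independent uniform $k$-sets.

\begin{description}
\item[Name:] \emph{Constructive Control by Deleting Voters}~\cite{BTT92}
\item[Instance:] An election $(C,V)$ and a distinguished candidate $p$.
\item[Goal:] Find a smallest $D\subseteq V$ such that $p$ is a winner of $(C,V-D)$.
\end{description}

The other candidates are \emph{rivals}. We number them $1,\dots,m-1$ by decreasing score, breaking ties by name, and call this the \emph{ranking}. Throughout,
\[
\theta=\frac{k}{m-1},\qquad \ell=\ln m,\qquad \Lambda=\ln\ell,\qquad s=\ell^3/\Lambda .
\]
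Implicit constants may depend on $a$ and on the polynomial that bounds $n$.

\subsection{The Hardness Assumption}

An \emph{LWE sample} of dimension $r$ and prime modulus $q$ is a pair $(u,\langle u,u_0\rangle+e)\in\F_q^{r+1}$. The secret $u_0\in\F_q^r$ is uniform and common to all samples. The vector $u$ is uniform, and $e$ is a normal variable with mean $0$ and standard deviation $r$, rounded to an integer.

\begin{assumption}\label{as:lwe}
There is a $\delta>1/3$ such that, for all large $r$ and all primes $q\le2^{r^\delta}$, no circuit of size $2^{r^\delta}$ distinguishes LWE samples from uniform vectors with advantage $2^{-r^\delta}$.
\end{assumption}

LWE was introduced by Regev~\cite{Reg}, who gave a quantum reduction to it from worst-case lattice problems. For $q$ near $2^{r^\delta}$, lattice reduction takes time about $2^{r^{1-\delta}}$ (see the discussion of this tradeoff in~\cite{VV}). The assumption is thus consistent with these attacks for every $\delta<1/2$.

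\subsection{Partial Coloring}

Besides the Chernoff, Bernstein, and Berry--Esseen inequalities, we use the following result. It is the limit of the main lemma of~\cite{LM} as its accuracy parameter tends to zero.

\begin{lemma}[\cite{LM}]\label{lem:LM}
Let $z\in[0,1]^{n_0}$, let $a_i\in\mathbb R^{n_0}$ be finitely many vectors, and let $\lambda_i\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le n_0/16$. Then some $z'\in[0,1]^{n_0}$ has at least half of its entries in $\{0,1\}$ and satisfies $|\langle z'-z,a_i\rangle|\le\lambda_i\|a_i\|_2$ for all $i$.
\end{lemma}

\section{Edge Covers of Random Elections}

Deleting a voter who approves $p$ never helps $p$. Let $W$ be the set of the other voters, and put $b_c=\score(c)-\score(p)$ for each rival $c$. For $z\in[0,1]^W$, write $|z|=\sum_v z_v$ and $\cov(z)=\sum_v z_vx_v$. Then $\OPT$ is the least $|z|$ over all $z\in\{0,1\}^W$ with $\cov(z)\ge b$. This is Simple $b$-Edge Cover in the hypergraph of ballots. We define
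\[
\LP(b')=\min\{|z|:z\in[0,1]^W,\ \cov(z)\ge b'\},\qquad Q=\LP(b).
\]
A basic optimal solution has fewer than $m$ fractional entries. Rounding them up gives a successful deletion of at most $Q+m$ voters.

Fix an optimal solution $z$ and optimal multipliers $y\ge0$ for the covering constraints. Call $y(x)=\langle y,x\rangle$ the \emph{weight} of a ballot. By complementary slackness, $z_v=1$ if $y(x_v)>1$, $z_v=0$ if $y(x_v)<1$, and $\cov(z)_c=b_c$ if $y_c>0$. Hence $\langle y,b\rangle=\sum_v z_vy(x_v)\ge Q$, and every $z'\in[0,1]^W$ satisfies
\begin{equation}\label{eq:gap}
|z'|-Q=\langle y,\cov(z')-b\rangle+\sum_{v\in W}|z'_v-z_v|\,|1-y(x_v)|.
\end{equation}

Until Section~\ref{sec:fixed} the parameters are admissible. Let $\sigma^2=n\frac km(1-\frac km)$, and let $g_c=(\score(c)-nk/m)/\sigma$. Let $N(u)$ be the number of rivals with $g_c\ge u$, and let $\bar\Phi$ be the upper tail of the standard normal distribution. Call a set of ballots \emph{simple} if it is cut out by at most five linear inequalities.

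\begin{lemma}\label{lem:typ}
With probability $1-o(1)$, all of the following hold.
\begin{description}
\item[(T1)] Any two scores differ by at least $\sqrt n/m^3$, and $p$ is not last. Each rival is approved by at least $n/m$ voters of $W$, and $Q\le m^2\sqrt n$.
\item[(T2)] We have $|g_p|\le\ell^{1/4}$ and $|g_c|\le2\sqrt\ell$ for all $c$. For all $u\ge0$ with $m\bar\Phi(u)\ge m^{a/2}$, the number $N(u)$ is within a factor $2$ of $m\bar\Phi(u)$.
\item[(T3)] For every $v\in W$ and every interval $I$ of the ranking,
\[
|x_v\cap I|=\theta|I|+O\big(\sqrt{\theta|I|\ell}+\ell\big).
\]
If $\theta|I|\le1/e$, then also $|x_v\cap I|=O(\ell/\ln(1/(\theta|I|)))$.
\item[(T4)] For every simple set $F$ and every $\xi\in(0,1]$, the number of voters with ballots in $F$ differs from $n\Pr[F]$ by at most $\xi n\Pr[F]+m^4/\xi$.
\item[(T5)] Let $F$ be a simple set with $n\Pr[F]\ge m^9$ whose ballots all contain $c$ and omit $c'$. Write $x^*$ for $x$ with $c$ and $c'$ exchanged. Then there are $m^6$ disjoint sets of voters of the following kind. Each consists of a voter $v_0$ with $x_{v_0}^*\in F$ and at most $m^2$ voters with ballots in $F$, and $x_{v_0}^*$ is a $\pm1$ combination of the latter ballots.
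\end{description}
\end{lemma}

\begin{proof}
By Berry--Esseen, two given scores are within $d$ of each other with probability $O((d+1)\sqrt{m/n})$, and the distribution function of $g_c$ is within $O(1/\sigma)$ of the normal one. This gives the gaps in (T1) and the bounds on the $g_c$. By symmetry $p$ is rarely last. The number of voters approving a rival is bounded by Chernoff, and then $Q\le\sum_c\max(b_c,0)\le m^2\sqrt n$.

The scores are negatively associated~\cite{JP}, so $\mathrm{Var}\,N(u)\le\E N(u)$. Apply Chebyshev's inequality at the points where $m\bar\Phi(u)=1.1^im^{a/2}$. The failure probabilities sum to $O(m^{-a/2})$, and monotonicity gives the rest of (T2).

When (T1) holds, the ranking equals the ranking computed without voter $v$, and the latter is independent of $x_v$. Thus (T3) follows from a union bound, the Chernoff bound for sampling without replacement, and the bound $\Pr[|x\cap I|\ge i]\le(\theta|I|)^i$.

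There are $2^{O(m^2)}$ simple sets. For each, Bernstein's inequality bounds the deviation by $\sqrt{2m^3n\Pr[F]}+m^3$ except with probability $2e^{-m^3}$. This gives (T4).

For (T5), fix $F$. Except with probability $e^{-\Omega(m^9)}$, we can form $\lfloor m^7/2\rfloor$ disjoint batches, each of $m^2$ voters with ballots in $F$ and one voter $v_0$ with $x_{v_0}^*\in F$. Replace $x_{v_0}$ by $x_{v_0}^*$. Each batch then consists of independent uniform members of $F$. Any $\lfloor m^2/2\rfloor$ vectors in $\{0,1\}^m$ have two subsets with equal sums, by the pigeonhole principle. So at least half of the vectors in a batch occur in some relation with coefficients $0,\pm1$. By symmetry, $x_{v_0}^*$ occurs in one with probability at least $1/2$. Hence $m^6$ batches succeed except with probability $e^{-\Omega(m^7)}$, and we take a union bound over $F$.
\end{proof}

The next lemma shows that the multipliers follow the ranking and are spread over many rivals. Put $J=\lceil\ell^{3.1}/\theta\rceil$ and $\ln^+u=\max(\ln u,0)$.

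\begin{lemma}\label{lem:dual}
Assume (T1)--(T4). Then $Q=(1+o(1))\sqrt{2nm\ln k/k}$, and every optimal $y$ has the following properties.
\begin{description}
\item[(a)] $y_1\ge y_2\ge\dots\ge y_{m-1}$, and $y_j=0$ for $j\ge J$.
\item[(b)] $y_j=O\big((\Lambda+\ln^+(s/(\theta j)))/s\big)$ for all $j$.
\item[(c)] If $j_0=O(\ell^\gamma/\theta)$ for a constant $\gamma<3$, then $\theta\sum_{j>j_0}y_j\ge1-o(1)$.
\end{description}
\end{lemma}

\begin{proof}
Let $\pi$ be the uniform distribution on $k$-sets of rivals. Every voter of weight above $1$ has $z_v=1$, so there are at most $Q$ of them. By (T1) this forces $y_c\le1$ for all $c$, and by (T4) it gives $\Pr_\pi[y(x)>1]\le m^{-50}$. Consequently
\begin{equation}\label{eq:mass}
\theta\sum_c y_c=\E_\pi y(x)\le2.
\end{equation}

\step{Step 1: Monotonicity.} Suppose $y_i<y_j$. Let $F_1$ be the set of ballots that contain $i$, omit $j$ and $p$, and have weight at least $1$. Let $F_2$ be the set of those that contain $j$, omit $i$ and $p$, and have weight above $1$. Exchanging $i$ and $j$ injects $F_1$ into $F_2$, and at most $Q$ voters have ballots in $F_2$. The difference $\cov(z)_i-\cov(z)_j$ is at most the number of voters in $F_1$ minus the number in $F_2$. So (T4) with $\xi=m^{-6}$ gives
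\begin{equation}\label{eq:swap}
\cov(z)_i\le\cov(z)_j+O(\sqrt n/m^4).
\end{equation}
Since $\cov(z)_j=b_j$ and $\cov(z)_i\ge b_i$, the gaps in (T1) show that $i>j$.

\step{Step 2: The value of $Q$.} Define $t$ by $k\bar\Phi(t)=s$, so that $t^2=(2+o(1))\ln k=\Theta(\ell)$. Put $h_c=t(g_c-t)$, which is at most $O(\ell)$. By (T2) and the usual estimates for $\bar\Phi$, the number of rivals with $h_c\ge u$ is
\begin{itemize}
\item within a factor $2+o(1)$ of $e^{-u}s/\theta$ when $|u|\le\Lambda$, and
\item at most $3e^{-u}s/\theta+2m^{a/2}$ for all $u\ge0$.
\end{itemize}
It follows that
\begin{equation}\label{eq:h}
h_j\le O(1+\ln^+(s/(\theta j))),\qquad h_J\le-\Lambda/20,\qquad \theta\sum_{h_c\ge0}h_c^2=O(s).
\end{equation}

Let $U=\{c:h_c\ge0\}$. Each $c\in U$ has $b_c\ge\sigma(t-g_p)$. By (T3), each ballot in $W$ meets $U$ in at most $\theta|U|(1+O(\sqrt\Lambda/\ell))$ rivals. Hence
\[
\theta Q\ge\sigma(t-g_p)\big(1-O(\sqrt\Lambda/\ell)\big).
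\]

For the upper bound, let $\theta_-=\theta(1-\ell^{-2})$ and $\tilde\rho_c=\max\{1,(g_c-g_p)/(t-g_p)\}=O(1)$. Let $\pi_0$ and $\nu$ include each rival $c$ independently, with probabilities $\theta_-$ and $\theta_-\tilde\rho_c$ respectively. A set drawn from $\pi_0$ has more than $k$ members with probability $e^{-\Omega(k/\ell^4)}$. Otherwise it can be extended to a sample of $\pi$. Thus $\Pr_{\pi_0}[y(x)>1]\le2m^{-50}$. By~\eqref{eq:h},
\[
\E_{\pi_0}\Big(\frac{d\nu}{d\pi_0}\Big)^2=\prod_c\Big(1+\frac{\theta_-(\tilde\rho_c-1)^2}{1-\theta_-}\Big)\le e^{O(s/t^4)}\le m.
\]
Cauchy--Schwarz gives $\Pr_\nu[y(x)>1]\le m^{-20}$. As weights never exceed $m$,
\[
1+m^{-19}\ge\E_\nu y(x)\ge\frac{\theta_-\langle y,b\rangle}{\sigma(t-g_p)}\ge\frac{\theta_-Q}{\sigma(t-g_p)}.
\]
The two bounds give the asymptotic value of $Q$. They also show that the ratios $\rho_c=b_c/(\theta Q)$ satisfy
\begin{equation}\label{eq:ratio}
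\rho_c=1+\frac{h_c-h^*}{(1+o(1))t^2}\qquad\text{for some $h^*$ with }-O(\sqrt\Lambda)\le h^*\le1.
\end{equation}
In particular $\rho_c\le O(1)$ for all $c$.

\step{Step 3: The support.} Suppose $y_J>0$. For $i\le J$ we have $\cov(z)_i=b_i=O(\theta Q)$. For $i>J$ we have $\cov(z)_i\le b_J+O(\sqrt n/m^4)$, by~\eqref{eq:swap} if $y_i<y_J$ and by complementary slackness otherwise. These coverages sum to $kQ=(m-1)\theta Q$. Therefore $\rho_J\ge1-o(1/\ell)$, which contradicts~\eqref{eq:h} and~\eqref{eq:ratio}. This completes (a).

\step{Step 4: No multiplier is large.} Let $B=\{c:2\le h_c<4\}$ and $\beta=\theta|B|=\Theta(s)$. Let $y_B$ be the largest multiplier in $B$. There are $\Theta(s/\theta)$ rivals ranked above $B$, so (a) and~\eqref{eq:mass} give $y_B=O(1/s)$. By~\eqref{eq:ratio}, every member of $B$ has ratio at least $1+\zeta$, where $\zeta=1/(2t^2)$.

Fix a rival $c$ and an integer $1\le i=O(\ell)$ with $y_c>iy_B$. We show that $\rho_c$ must then be large. Write $X(x)=|x\cap B|$, and write $(X)_i$ for the falling factorial. By (T3), $X(x_v)\le\beta(1+O(\sqrt\Lambda/\ell))$ for $v\in W$. The voters approving $c$ have total $z$-value $b_c=O(\theta Q)$. So the other voters satisfy $\sum z_vX(x_v)\ge\beta Q(1+\zeta-O(\theta))$. The function $\max(X-i,0)^i$ is convex and at most $(X)_i$, and $i/\beta=o(\zeta)$. Jensen's inequality gives
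\[
\sum_{v:\,c\notin x_v}z_v\,(X(x_v))_i\ge Q\beta^i(1+\zeta/2)^i.
\]
Let $\bar n=n(1-k/m)$. Only voters of weight at least $1$ contribute to the sum, and each has $(X)_i\le\beta^im^{o(1)}$. Applying (T4) with $\xi=\ell^{-2}$ to each value of $X$, we see that the sum is at most
\[
(1+\ell^{-2})\,\bar n\,\E_\pi\big[(X)_i\,;\ c\notin x,\ y(x)\ge1\big]+\beta^im^6.
\]
List the members of $x\sim\pi$ in random order. Let $\mathcal G$ be the event that the last $k-i$ of them omit $c$ and have total weight at least $1-iy_B$. Conditioning on these $k-i$ members gives
\begin{align*}
\E_\pi\big[(X)_i\,;\ c\notin x,\ y(x)\ge1\big]
&=(k)_i\Pr[\text{the first $i$ lie in }B,\ c\notin x,\ y(x)\ge1]\\
&\le\beta^i(1-\theta)^{-i}\Pr[\mathcal G],\\
\Pr_\pi[c\in x,\ y(x)>1]&\ge k\Pr[\text{the first is }c,\ \mathcal G]\ge\theta\Pr[\mathcal G].
\end{align*}
By (T4), $b_c=\cov(z)_c\ge(1-\ell^{-2})\bar n\theta\Pr[\mathcal G]-m^5$. Combining these inequalities, and using $\theta Q\ge\sqrt n/m$, we obtain
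\[
\rho_c\ge(1+\zeta/2)^i(1-O(\ell^{-2})).
\]
This contradicts~\eqref{eq:ratio} when $i$ is a large constant multiple of $\Lambda+\max(h_c,0)$. Hence $y_c=O((\Lambda+\max(h_c,0))/s)$, and~\eqref{eq:h} gives (b).

\step{Step 5: The total.} We may enlarge $j_0$ so that $\theta j_0\ge1$. By (b), $\theta\sum_{j\le j_0}y_j=o(1)$. For $j>j_0$, \eqref{eq:h} and~\eqref{eq:ratio} give $\rho_j\le1+o(1)$. Since $\theta\sum_j\rho_jy_j=\langle y,b\rangle/Q\ge1$, part (c) follows.
\end{proof}

\section{The Number of Voters to Delete}

We prove Theorem~\ref{thm:value} in three stages. We show that $\LP$ is nearly linear around $b$. We then round a fractional cover so that every initial segment of the ranking is covered in total. Finally, we move spare coverage down the ranking at no cost. Put $K=m^{14}$ and $\eta=m^{-6}$, and let $e_c$ denote a unit vector.

\begin{lemma}\label{lem:lin}
With probability $1-o(1)$, all rivals $c\ne c'$ satisfy
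\begin{align}
\LP(b+Ke_c-Ke_{c'})&\le Q+K(y_c-y_{c'})+\eta^2,\label{eq:lin1}\\
\LP(b\pm Ke_c)&\le Q\pm Ky_c+\eta^2.\label{eq:lin2}
\end{align}
Moreover, $Q\bmod1$ converges in distribution to the uniform distribution.
\end{lemma}

\begin{proof}
Fix two rivals $c,c'$ by name, and let $\phi(i)=\LP(b+i(e_c-e_{c'}))$. We may ignore events of probability $e^{-\Omega(\ell^2)}$. So assume that all scores are within $\ell\sqrt n$ of their mean, and that for each ordered pair of rivals at least $n/m$ voters of $W$ approve the first but not the second. For $|i|\le2m^{44}$ the function $\phi$ is then finite, convex, and $1$-Lipschitz. The basic optimal solutions in this range have at most $m^2\sqrt n$ nonzero entries.

\step{Claim.} For each integer $0\le i\le m^{44}$, the tuples
\[
(\text{ranking},\phi(i-K),\phi(i),\phi(i+K))\quad\text{and}\quad(\text{ranking},\phi(-K),\phi(0),\phi(K))
\]
are within statistical distance $O(m^{-13})$.

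To see this, choose $i$ random voters of $W$ who approve $c'$ but not $c$, and let them approve $c$ instead. Call the new election $E'$. Among the voters of $W$ who approve exactly one of $c$ and $c'$, the choices are independent fair bits, and we have shifted their sum by $i$. So the laws of $E$ and $E'$ are within $O(i\sqrt{m/n})$. The two rankings agree except with probability $O(im^3/\sqrt n)$.

The three demand vectors of the first tuple for $E$ are those of the second tuple for $E'$. Fix a basic optimal solution for each of them in each election. Given either election, the changed voters form a uniform subset of a set of at least $n/m$ voters. They therefore avoid all six supports except with probability $O(im^3/\sqrt n)$. In that case each solution is feasible in the other election, and the values agree. This proves the claim.

\smallskip
Let $\Delta(i)=\phi(i+K)-2\phi(i)+\phi(i-K)\ge0$. The sum of $\Delta(i)$ over the multiples $i$ of $K$ in $[0,m^{44}]$ telescopes to at most $2K$. So at most a $2m^{-4}$ fraction of these terms exceed $\eta^2$. By the claim, $\Pr[\Delta(0)>\eta^2]=O(m^{-4})$, and we take a union bound over $c,c'$. By~\eqref{eq:gap}, $\phi(i)\ge Q+i(y_c-y_{c'})$ for all $i$. Together with $\Delta(0)\le\eta^2$ this gives~\eqref{eq:lin1}. By (T1), the last rival has demand below $-K$ and multiplier $0$. Using it as one of the two rivals gives~\eqref{eq:lin2}, which is trivial for that rival itself.

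Now let $c$ and $c'$ be the first and last rivals. By convexity, $\phi(i)$ is within $\eta^2$ of $Q+iy_1$ for $0\le i\le K$. Lemma~\ref{lem:dual} gives $1/(2k)\le y_1=o(1)$. So for any arc $I$ of $\mathbb R/\mathbb Z$, the fraction of these $i$ with $\phi(i)\in I$ is at most $|I|+o(1)$. Summing the claim over the fewer than $m^2$ possible names of $c$ and $c'$ shows that $\Pr[\phi(i)\in I]=\Pr[Q\in I]+o(1)$, uniformly in $i$. Averaging over $i$ gives $\Pr[Q\in I]\le|I|+o(1)$, as required.
\end{proof}

Let $J'=\lfloor e^{-\ell^{0.2}}/\theta\rfloor$.

\begin{lemma}\label{lem:round}
Assume (T3). If $z'\in[0,1]^W$ has at most $m$ fractional entries, then these entries can be rounded to give $z''\in\{0,1\}^W$ with $|z''|=\lceil|z'|\rceil$ and
\[
\sum_{i\le j}\big(\cov(z'')_i-\cov(z')_i\big)\ge
\begin{cases}-\ell^{1.9}&\text{for }j\le J',\\-\ell^{2.6}&\text{for }j\le J.\end{cases}
\]
\end{lemma}

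\begin{proof}
By (T3), a ballot in $W$ contains at most $S=\Theta(\ell^{3.1})$ of the first $J$ rivals, where we take $S\ge\theta J$. It contains at most $S'=O(\ell^{0.8})$ of the first $J'$. We work in rounds. Suppose that $n_0\ge64$ voters are still fractional. Let $P_j\in\mathbb R^{n_0}$ list how many of the first $j$ rivals each of them approves.

We mark $0$ and three sets of positions in $\{1,\dots,J\}$ as \emph{cuts}. For the first set, scan the ranking and cut whenever these voters have given more than $200S$ approvals since the last cut. For the second, do the same on the first $J'$ rivals with $200S'$. The third consists of the multiples of $\lceil200J/n_0\rceil$. Each set has at most $n_0/200$ members.

For a position $j$ that is not a cut, let $j^-$ be the previous cut, $I=(j^-,j]$, and $a_j=P_j-P_{j^-}$. Then $\|a_j\|_1\le200S$ and $\theta|I|\le200S/n_0$. If $j\le J'$, then also $\|a_j\|_1\le200S'$. There are at most $Sn_0$ distinct nonzero vectors $a_j$. Let $a_j^\circ$ be the projection of $a_j$ orthogonal to the all-ones vector $\one$. We bound its length using (T3).
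\begin{itemize}
\item If $n_0\le S/\ell$, then $\|a_j^\circ\|_2^2\le\|a_j-\theta|I|\one\|_2^2=O(S\ell)$.
\item If $n_0>S/\ell$, then $\|a_j\|_\infty=O(\ell)$, and so $\|a_j\|_2^2=O(S\ell)$.
\item If $n_0\ge\ell^7$, then $\theta|I|\le n_0^{-1/2}$, so $\|a_j\|_\infty=O(\ell/\ln n_0)$ and $\|a_j\|_2^2=O(S\ell/\ln n_0)$.
\end{itemize}
In all cases $\|a_j^\circ\|_2^2=O(S\ell\Lambda/\ln n_0)$.

Apply Lemma~\ref{lem:LM} with $\lambda=0$ for $\one$ and for each $P_j$ at a positive cut, and with $\lambda=4\sqrt{\ln(32S)}$ for each distinct nonzero $a_j^\circ$. Each of the two groups contributes at most $n_0/32$ to the sum in that lemma. The round preserves the total and at least halves $n_0$. It changes the coverage of the first $j$ rivals by $O(\Lambda\sqrt{S\ell/\ln n_0})$, and by at most $200S'$ if $j\le J'$. Over all $O(\ell)$ rounds, these changes sum to $O(\ell^{2.55}\Lambda)$ and $O(\ell^{1.8})$ respectively.

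Round the remaining fewer than $64$ entries so that the total rises to its ceiling. Each of these ballots contains $\theta j+O(\sqrt{S\ell})$ of the first $j$ rivals, and the total does not fall. So the loss in this step is $O(\sqrt{S\ell})$, and it is $O(S')$ for $j\le J'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Assume the conclusions of Lemmas~\ref{lem:typ}, \ref{lem:dual}, and~\ref{lem:lin}. We construct a successful deletion of at most $\lceil Q+o(1)\rceil$ voters. Since $\OPT\ge\lceil Q\rceil$ and $Q\bmod1$ is asymptotically uniform, this suffices.

Call rival $j$ \emph{tight} if $y_j\ge\eta$. The tight rivals are $1,\dots,m'$ for some $m'<J$. For $j<m'$, a \emph{$j$-switch} is a pair of disjoint sets $A^0,A^1\subseteq W$ of equal size such that
\[
\sum_{v\in A^1}x_v-\sum_{v\in A^0}x_v=e_{j+1}-e_j,
\]
all voters in $A^0$ have weight at least $1-\eta$, and all voters in $A^1$ have weight at most $1+\eta$. Deleting $A^1$ in place of $A^0$ moves one unit of coverage from $j$ to $j+1$.

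\step{Step 1: Switches exist.} Let $z'$ be optimal for the demand $b'=b+Ke_j-Ke_{j+1}$. By~\eqref{eq:gap} and~\eqref{eq:lin1},
\[
\langle y,\cov(z')-b'\rangle+\sum_v|z'_v-z_v|\,|1-y(x_v)|\le\eta^2.
\]
Since $j$ and $j+1$ are tight, it follows that
\[
\sum_v(z'_v-z_v)\big(x_v(j)-x_v(j+1)\big)\ge2K-\eta.
\]
Voters with $|1-y(x_v)|>\eta$ contribute at most $\eta$ to this sum. Hence at least $K$ voters of $W$ have weight within $\eta$ of $1$ and approve exactly one of $j$ and $j+1$. At least half of them approve the same one. Let $F$ be the simple set of ballots that omit $p$, have weight within $\eta$ of $1$, and contain that rival but not the other. By (T4), $n\Pr[F]\ge m^9$.

Apply (T5) with the rivals $j$ and $j+1$. We obtain $m^6$ disjoint relations
\[
x_{v_0}^*=\sum_{v\in A^+}x_v-\sum_{v\in A^-}x_v.
\]
All ballots have size $k$, so $|A^+|=|A^-|+1$. If the ballots of $F$ contain $j$, then $x_{v_0}$ has weight at most $1+\eta$, because $y_{j+1}\le y_j$. In this case $A^0=A^+$ and $A^1=A^-\cup\{v_0\}$ form a $j$-switch. If they contain $j+1$, then $x_{v_0}$ has weight at least $1-\eta$, and we take $A^0=A^-\cup\{v_0\}$ and $A^1=A^+$.

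Greedily choose $m^2$ switches for each $j<m'$, all disjoint. Their union $A$ has at most $2m^5$ voters. Put $\alpha_v=1$ on the sets $A^0$ and $\alpha_v=0$ on the sets $A^1$. By complementary slackness,
\begin{equation}\label{eq:preset}
(\alpha_v-z_v)(1-y(x_v))\le\eta\qquad\text{for all }v\in A.
\end{equation}

\step{Step 2: A fractional cover with a reserve.} Let
\[
d=\ell^{1.9}e_1+\ell^{2.6}e_{J'}+m\sum_{j>m'}e_j.
\]
Lemma~\ref{lem:dual}(b) gives $y_1=O(\ell/s)$ and $y_{J'}=O(\ell^{0.2}/s)$. Hence $\langle y,d\rangle=o(1)$. Put
\[
d'=d-\sum_{v\in A}(\alpha_v-z_v)x_v+m^{-2}\one,
\]
so that $\|d'\|_1\le3m^6$. Let $z^c$ be optimal for $b\pm Ke_c$, with the sign of $d'_c$, and form the convex combination
\[
z^\circ=z+\sum_c\frac{|d'_c|}{K}(z^c-z).
\]
It covers $b+d'$, and $|z^\circ|\le Q+\langle y,d'\rangle+\eta^2$ by~\eqref{eq:lin2}. Also $\sum_{v\in A}|z^\circ_v-z_v|\le6m^{11}/K\le m^{-2}$. Obtain $z'$ from $z^\circ$ by overwriting its entries on $A$ with $\alpha$. Then $\cov(z')\ge b+d$, and by~\eqref{eq:preset},
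\[
|z'|\le Q+\langle y,d\rangle+\eta|A|+O(1/m)=Q+o(1).
\]
Pass to a vertex of the polytope of vectors in $[0,1]^W$ that have the same coverage and the same entries on $A$. This preserves $|z'|$, since the coverages sum to $k|z'|$, and leaves fewer than $m$ fractional entries.

\step{Step 3: Rounding and switching.} Round $z'$ to $z''$ by Lemma~\ref{lem:round}, and let $\omega=\cov(z'')-b$. No rival loses more than $m$ units of coverage. So $\omega_j\ge0$ for $j>m'$, and $\omega_j\ge-m$ for all $j$. The reserve $d$ ensures that $\omega_1+\dots+\omega_j\ge0$ for all $j\le m'$.

Put $\psi_{m'}=0$ and $\psi_{j-1}=\max(0,\psi_j-\omega_j)$. These integers are at most $m^2$, and $\psi_0=0$ because the partial sums of $\omega$ are nonnegative. Use $\psi_j$ of the $j$-switches for each $1\le j<m'$. The number of deleted voters stays at $\lceil Q+o(1)\rceil$. Each tight rival $j$ ends with surplus $\omega_j+\psi_{j-1}-\psi_j\ge0$, and the other rivals are unaffected. Thus $p$ wins.
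\end{proof}

\section{Finding the Voters to Delete}

We now prove Theorem~\ref{thm:hard}. The reduction draws a random election and then deals some of its approvals out again, without changing any score. The new deal makes each ballot hash to a prescribed value.

\subsection{The Construction}

Fix $\varepsilon\in(0,1/20]$ and a constant $\gamma$ with $\max(2,1/\delta)<\gamma<3$. Let $\kappa$ be a large integer constant, and put
\[
r=\lfloor\ell^\gamma\rfloor,\quad R=\lceil r/\varepsilon\rceil,\quad R'=\lceil(1-\varepsilon)R\rceil,\quad M=\lfloor\varepsilon/\theta\rfloor,\quad w=\lceil(1+3\varepsilon)\kappa/\varepsilon\rceil.
\]
Since $M\ge m^{a/2}$, we can take $\kappa$ so large that $M^{\varepsilon\kappa/3}\ge nm$. Choose a prime $q$ between $M^{(1-\varepsilon)\kappa}$ and $2M^{(1-\varepsilon)\kappa}$. Then $q$ is polynomial in $m$, and $q^\varepsilon\ge3nr^2$. Let $H$ be an $R'\times R$ Vandermonde matrix over $\F_q$, so that any $R'$ of its columns are independent.

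Draw an election $E$ from impartial culture. Starting at the top of its ranking, divide the rivals into \emph{cells} of $M$ rivals, \emph{groups} of $w$ cells, and \emph{bands} of $R$ groups. The rivals after the last complete band are left alone. Give each rival an independent uniform label $G(c)\in\F_q$. For a band and an integer vector $x$, let $\hash(x)\in\F_q^R$ list the sums $\sum_cG(c)x(c)$ over the groups of that band.

An approval is \emph{live} if it is the only one that its voter gives in its cell. A group is \emph{good} for a voter if she has at least $\kappa$ live approvals in it. For each cell, put all of its live approvals into an urn. In the \emph{honest deal}, each voter draws without replacement one new approval from every cell in which she had a live one. The voters of $W$ draw first.

The \emph{guided deal} receives a \emph{target} in $\F_q^{R'}$ for each voter of $W$ and each band. It treats such a voter and band as follows.
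\begin{enumerate}
\item Select the voter's first $R'$ good groups, and draw her approvals in all other groups honestly.
\item Find the unique hash values on the selected groups for which $H\,\hash(x_v)$ equals the target.
\item In each selected group, draw her approvals from the urns conditioned on the required hash value.
\end{enumerate}
It aborts if a step is impossible. Voters outside $W$ draw honestly at the end. Step 3 can be done by listing at most $M^w$ outcomes, so the deal takes polynomial time, up to a negligible sampling error. Finally, each ballot is completed to a random preference order consistent with it. The resulting election $E'$ has the same scores and the same set $W$ as $E$.

\begin{lemma}\label{lem:uniform}
If the targets are independent and uniform, then $E'$ is within statistical distance $o(1)$ of impartial culture.
\end{lemma}

\begin{proof}
Call two elections equivalent if they have the same scores, the same approvals apart from the live ones, and the same pairs of a voter and a cell holding a live approval. The honest deal picks a uniform member of the class of $E$, so it preserves impartial culture. We compare the two deals.

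First, every voter of $W$ has enough good groups with probability $1-o(1)$. As in the proof of (T3), we may treat the ranking as independent of her ballot. Suppose that she approved each rival independently with probability $\theta$. Her number of live approvals in a group would be binomial, with mean at least $(1+\varepsilon)\kappa$. For large $\kappa$, the groups would fail to be good independently, each with probability at most $\varepsilon/2$. More than $\varepsilon R$ groups of a band would then fail with probability $e^{-\Omega(R)}\le e^{-\Omega(\ell^2)}$. Conditioning on exactly $k$ approvals multiplies this by at most $m$, so a union bound applies.

Second, the urns stay balanced. By (T4), each urn starts with at least $\varepsilon n/2$ approvals, and at least $n/m$ of them come from voters outside $W$. No score exceeds $2n\theta$, so no rival starts with more than a $4/M$ share of an urn. While $W$ draws in the honest deal, the contents of an urn form a uniform sample of at least $n/m$ of its original approvals. By Chernoff, with probability $1-o(1)$ no share ever exceeds $8/M$ during this time.

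Now consider a selected group at a moment of the honest deal when the urns are balanced. The history is independent of $G$. Two independent draws for this group coincide with probability at most $(8/M)^\kappa$, and two different draws have the same hash with probability $1/q$ over $G$. By the leftover hash lemma~\cite{HILL}, the distance of the hash from uniform, averaged over $G$, is at most
\[
\tfrac12\sqrt{q(8/M)^\kappa}=O(M^{-\varepsilon\kappa/2}).
\]
A uniform target makes the required hash values independent and uniform. So the display also bounds the average distance between the honest and guided draws for this group. The distance between the two deals is at most the sum of these distances, taken along the honest deal, plus the probabilities of the two failures above. There are at most $nm$ terms, so the total is $o(1)$.
\end{proof}

We call the targets \emph{planted} if they are generated as follows. Each band has a uniform secret matrix $T\in\F_q^{(R'-r)\times r}$. The target of voter $v$ in that band is $(u_v,Tu_v+e_v)$, with a fresh uniform $u_v\in\F_q^r$ and a fresh vector $e_v$ of LWE errors. Let $\iota=\theta RwM$ be the expected number of approvals that a voter of $W$ gives in a band.

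\begin{lemma}\label{lem:planted}
With planted targets, with probability $1-o(1)$ either the deal aborts or the following holds in $E'$. For every $z'\in\{0,1\}^W$ with $\cov(z')\ge b$, and every band on which $b$ is positive, the entries of $\cov(z')-b$ in that band sum to at least $(1-9\varepsilon)\iota$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, all errors have absolute value at most $r^2$. Fix a band. The sum of the targets of any set of voters then lies in
\[
L_T=\{(u,Tu+e):u\in\F_q^r,\ \|e\|_\infty\le nr^2\},
\]
a set of size at most $q^r(3nr^2)^{R'}\le q^{2\varepsilon R}$. By linearity, the surplus $\omega=\cov(z')-b$ satisfies $H\,\hash(b+\omega)\in L_T$.

Let $Z=\lfloor(1-5\varepsilon)\kappa R\rfloor$. Condition on $E$ and $T$, which are independent of $G$ and determine $b$ and $L_T$. Fix a nonnegative integer vector $\omega$ on the band with sum at most $Z$. The entries of $b+\omega$ on the band lie strictly between $0$ and $q$. So $H\,\hash(b+\omega)$ is uniform in $\F_q^{R'}$, and it lies in $L_T$ with probability at most
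\[
q^{-(1-3\varepsilon)R}\le M^{-(1-4\varepsilon)\kappa R}.
\]
The number of such vectors $\omega$ is
\[
\binom{RwM+Z}{Z}\le(O(M))^Z\le M^{(1-4.5\varepsilon)\kappa R}.
\]
A union bound over these vectors and over the bands shows that, with probability $1-o(1)$, every surplus sums to more than $(1-5\varepsilon)\kappa R$ in every band on which $b$ is positive. Since $\iota\le(1+4\varepsilon)\kappa R$, the lemma follows.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A circuit that searches for a deletion yields an upper bound on $\OPT$: output the size of its answer if that answer makes $p$ a winner, and $n$ otherwise. So it suffices to prove the second statement. Suppose that $\mathcal A(E)\ge\OPT(E)$ always, with equality with probability at least $\varepsilon_0>0$ for infinitely many $m$. Take $\varepsilon=\varepsilon_0/20$.

Given a list of targets, run the guided deal, and reject if it aborts. Compute $Q$ and an optimal $y$ for $E'$. Accept if and only if
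\begin{enumerate}
\item no rival is tied with $p$, and $y_1\ge\dots\ge y_{m-1}$,
\item $\theta\sum_{j>RwM}y_j\ge1-\varepsilon$, and
\item $\mathcal A(E')<Q+1-10\varepsilon$.
\end{enumerate}
This test has polynomial size.

Suppose that the targets are uniform. By Lemmas~\ref{lem:typ}, \ref{lem:dual}, and~\ref{lem:uniform}, the first two conditions hold with probability $1-o(1)$, since $RwM=O(\ell^\gamma/\theta)$. By Theorem~\ref{thm:value}, $\OPT<Q+1-10\varepsilon$ with probability $1-10\varepsilon-o(1)$. So for infinitely many $m$ the test accepts with probability at least $\varepsilon_0/2-o(1)$.

Suppose instead that the targets are planted, and that the conclusion of Lemma~\ref{lem:planted} and the first two conditions hold. If $y_c>0$, then $b_c=\cov(z)_c\ge0$, and so $b_c>0$ because there are no ties with $p$. Thus Lemma~\ref{lem:planted} applies to every band whose least multiplier is positive. By~\eqref{eq:gap},
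\[
\OPT-Q\ge(1-9\varepsilon)\sum_{\text{bands}}\iota\min_{c\in\text{band}}y_c
\ge(1-9\varepsilon)\,\theta\sum_{j>RwM}y_j\ge1-10\varepsilon.
\]
The middle inequality holds because the least multiplier of a band bounds the next $RwM$ multipliers. Since $\mathcal A(E')\ge\OPT$, the third condition fails. The test therefore accepts with probability $o(1)$.

The secret matrices have at most $m$ rows in total. Replace the corresponding coordinates of the targets by uniform values, one row at a time. Some step of this hybrid argument gives a circuit of size $\mathrm{poly}(m)$ that distinguishes LWE samples of dimension $r$ and modulus $q$ from uniform vectors, with advantage $\Omega(1/m)$. Since $\gamma\delta>1$, every polynomial in $m$ is eventually smaller than $2^{r^\delta}$. This contradicts Assumption~\ref{as:lwe}.
\end{proof}

\section{Elections with a Fixed Number of Approvals}\label{sec:fixed}

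For fixed $k$, a large electorate casts every possible ballot many times, and the chair can simply write down the ballots that she needs.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The proof of (T2) also applies to fixed $k$, say with $a=1/2$. So with probability $1-o(1)$, all $b_c$ are at most $4\sigma\sqrt\ell$, and $m^{1-o(1)}$ of them are at least $\sigma$. Put
\[
Q_0=\Big\lceil\frac1k\sum_c\max(b_c,0)\Big\rceil.
\]
Then $\max_cb_c\le Q_0\le m^2\sqrt n$. Each deletion removes $k$ approvals, so $\OPT\ge Q_0$.

List each rival $c$ consecutively $\max(b_c,0)$ times, and deal the list cyclically into $Q_0$ piles. Each pile has at most $k$ members and no repetition. Complete each pile to a set of $k$ rivals. By Chernoff, with probability $1-o(1)$ every $k$-set is the ballot of at least $n/(2m^k)\ge Q_0$ voters. We may thus delete a different voter for each pile, which makes $p$ a winner.
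\end{proof}

\section{\uppercase{Results and Discussion}}

Within the approval family, worst-case and typical-case resistance separate. For fixed $k\ge3$, control by deleting voters is NP-complete but easy in almost all sufficiently large elections. For admissible parameters, and under Assumption~\ref{as:lwe}, exact control is hard in almost all elections. By symmetry among the candidates, any given efficient chair then fails for all but an $o(1)$ fraction of the candidates in a typical election. This holds although manipulation of the same systems is in P~\cite{ZPR}, and although the chair can almost always compute how many deletions she needs.

The protection has limits. It is conditional and asymptotic, and we have made no attempt to reduce the exponent $120$. It also concerns exact optimality. A chair who can afford $m$ extra deletions succeeds by rounding the linear program, and $m$ is tiny compared with $\OPT$. Our reduction shows nothing about a chair who is allowed even one extra deletion, because it hides the LWE instance in slightly less than one ballot's worth of surplus.

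We leave three problems open. The first is to determine how many extra deletions make the problem easy. The second is to decide whether a fixed $k$ can be hard on average when the electorate is too small to contain every ballot. The third is to extend Theorem~\ref{thm:hard} to correlated preferences and to other scoring rules, such as the Borda count.

\end{document}
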